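# Sharpness Reduction on the Edge of Stability: Removing the Eigengap and Determining the Noise Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li and Panigrahi (2022) proved that Normalized Gradient Descent (GD) on $L$, and GD on $\sqrt L$, drift along a manifold of minimizers by a flow that lowers the top Hessian eigenvalue. Their theorem assumes an eigengap and an aligned starting point. It also injects noise, which they conjectured to be unnecessary.

We determine how much noise Normalized GD needs. With learning rate $\eta$, random kicks of radius $r$ every $K$ steps suffice once $K+\log(1/r)\le c/\eta^2$. Thus a bounded number of exponentially small kicks is enough. This is sharp up to the constant, and the conjecture is false: for a certain $C^\infty$ loss and a sequence $\eta\to0$, the noiseless algorithm leaves the flow from most points of a box of aligned initializations.

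For both algorithms we also remove the eigengap, provided the nonzero Hessian eigenvalues are not all equal. We remove the alignment hypothesis when these eigenvalues are distinct at the starting minimizer. Under an eigengap, we improve the tracking error of GD on $\sqrt L$ from $O(\eta^{1/2})$ to $O(\eta)$.

## 1 Introduction

On the Edge of Stability (EoS), gradient descent oscillates across a valley of the loss and still makes progress [CKL+21]. Arora, Li and Panigrahi [ALP22] analyzed this regime for two algorithms that cannot settle at a minimizer: Normalized GD, and GD on $\sqrt L$. Over $\Theta(\eta^{-2})$ steps, both follow a Riemannian gradient flow of the sharpness $\lambda_1(\nabla^2L)$ on the manifold of minimizers.

Their main results [ALP22, Theorems 4.4 and 4.6] have four limitations.

1. Noise of radius $\eta^{100}$ is added every $\eta^{-0.1}$ steps. The authors suggest that it can be dropped, by analogy with the measure-zero set of initializations attracted to a strict saddle.
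2. The top eigenvalue must stay simple, although lowering it can push it into the second one.
3. The slow phase must start with a sizeable component along the top eigenvector. This is their condition (3), which their analysis of the first phase does not supply.
4. For GD on $\sqrt L$ the error is $O(\eta^{1/2})$, against $O(\eta)$ for Normalized GD.

**Our contribution.** Theorem 1 proves convergence to the subgradient flow of the sharpness, through eigenvalue collisions. Theorem 2 gives error $O(\eta)$ for both algorithms under an eigengap. Both theorems include the setting of [ALP22], tolerate far rarer and smaller noise, and need no alignment when the starting spectrum is simple. Theorem 3 shows that the noise requirement for Normalized GD is optimal up to a constant.

**Novelty of the analysis.** We control the oscillation by one scalar, its *margin*. For Normalized GD the margin is essentially $\|\nabla L\|/\eta-2L/\eta^2$, and it can erode only at the slow rate $\eta^2$ per step. Before it runs out, the oscillation becomes linearly unstable, and any kick restores it. Without kicks the instability can go unnoticed until the margin is exhausted. Our counterexample exploits that moment.

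## 2 Related Works

**Flows on the manifold of minimizers.** The projection $\Phi$ used below goes back to Katzenberger [Kat91] and was applied to SGD by Li, Wang and Arora [LWA22]. Flows of a simple top eigenvalue were also derived for normalization with weight decay [LLA22] and for Sharpness-Aware Minimization (SAM) [WML23]. Josz [Jos26] treats Normalized GD with diminishing steps, given a suitable Lyapunov function. Caporali, Altschuler and Hanin [CAH26] obtain guarantees uniform in time for a damped Polyak step size. For the two algorithms studied here, [ALP22] is the strongest tracking result we know.

**Several sharp directions.** Self-stabilization along one direction is analyzed in [DNL23]. The central flows of [CDT+25] model oscillation in a multiple eigenspace by a covariance matrix, as our limiting flow does. Berthier [Ber26] derives them perturbatively, and Triggiano [Tri26] proves averaging principles with one unstable direction.

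**Borrowed ideas.** The margin is the counterpart of the potential of Bartlett, Long and Bousquet [BLB23] for SAM on quadratics. Comparing two kicked orbits is the method of Jin et al. [JGN+17], also used in [ALP22]. Our comparison with a subgradient flow is the classical monotonicity argument [Bré73]. The counterexample builds on delayed loss of stability [Nei87, Bae91].

## 3 Warm-up: Quadratic Loss Functions

On a quadratic loss with Hessian $H\succeq0$, both algorithms reduce by a linear change of variables to

$$q^+=q-Hu,\qquad q=fu,\quad f=\|q\|,$$

where $u$ is a unit vector in the range of $H$ [ALP22, Section 3]. Write $H^\dagger$ for the pseudo-inverse and define

$$\rho=\langle u,Hu\rangle,\quad e=\|Hu-\rho u\|,\quad E=f-\langle q,H^\dagger q\rangle,\quad d=\tfrac12f^+\|u+u^+\|^2 .$$

We call $E$ the **margin**.

**Lemma 3.1.** For bounded $f$:

1. $E^+=E+d$.
2. $f+f^+=\rho+d$.
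3. $e\le f^+\|u+u^+\|$.
4. $\rho E=ff^++O(d)$.
5. If $E\ge m>0$, then $m\le f\le\lambda_1-m$.

*Proof.* We have $d=f^++\langle u,q^+\rangle$. The quantity $\langle q,H^\dagger q\rangle$ changes by $-\langle u,q+q^+\rangle$, which gives 1. Item 2 follows from $\langle u,q^+\rangle=f-\rho$. Item 3 follows from $Hu=(f+f^+)u-f^+(u+u^+)$.

The identity $\lambda^{-1}=\rho^{-1}-(\lambda-\rho)\rho^{-2}+(\lambda-\rho)^2\lambda^{-1}\rho^{-2}$ gives $\langle u,H^\dagger u\rangle=1/\rho+O(e^2)$. With 2 and 3 this gives 4. Item 5 follows from $E\le f(\lambda_1-f)/\lambda_1$. ∎

So the margin increases unless the orbit flips along an eigenvector. On such a 2-cycle, with eigenvalue $\rho$ and $E>0$, the linearized two-step map is

$$S=I+\frac{H(H-\rho I)}{\rho E}. \tag{1}$$

This is verified in Lemma B.1. The cycle is unstable if $\rho<\lambda_1$. It is also unstable if $E$ is small and the nonzero eigenvalues are not all equal.

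## 4 Main Results

### 4.1 Preliminaries and Notation

**Assumption 1** (as in [ALP22]). The loss $L:\mathbb R^D\to\mathbb R$ is $C^4$. The set $\Gamma$ is a $(D-M)$-dimensional embedded $C^2$ submanifold of local minimizers, on which $L=0$ and $\nabla^2L$ has rank $M$.

For $z\in\Gamma$, let $H(z)=\nabla^2L(z)$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ and unit eigenvectors $v_i$. Let $P(z)$ be the orthogonal projection onto $T_z\Gamma=\ker H(z)$.

Let $\Phi(x)$ be the limit of gradient flow from $x$. We use the following facts from [ALP22, Appendix B.2], which builds on [LWA22]. Near $\Gamma$, the map $\Phi$ takes values in $\Gamma$ and is $C^2$ with locally Lipschitz second derivative. Moreover $\partial\Phi\,\nabla L=0$, and $\partial\Phi=P$ on $\Gamma$.

Both algorithms have the form

$$x_{t+1}=x_t-\eta\,w(x_t)+\xi_{t+1},\qquad w=\nabla L/N,$$

with $N$ and the related quantities given by the table. In both rows $AB=H$.

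| | $N$ | $A$ | $B$ | $\varphi(\lambda)$ | $\varepsilon$ |
|---|---|---|---|---|---|
| Normalized GD | $\Vert\nabla L\Vert$ | $I-P$ | $H$ | $\frac14\log\lambda$ | $\eta^2$ |
| GD on $\sqrt L$ | $2\sqrt L$ | $(H/2)^{1/2}$ | $(2H)^{1/2}$ | $\lambda/8$ | $\eta$ |

On $\Gamma$, we define $w$ by any measurable choice among its limit points.

If $K$ divides $t$, the **kick** $\xi_t$ is uniform on the ball of radius $r\le\eta^3$, independently of the other kicks. Otherwise $\xi_t=0$. Put

$$\Lambda=K+\log(1/r).$$

The algorithms of [ALP22] have $\Lambda=\Theta(\eta^{-0.1})$.

Write $z_t=\Phi(x_t)$, $p_t=(x_t-z_t)/\eta$ and $q_t=B(z_t)p_t$. Define $f_t,u_t,\rho_t,e_t,E_t,d_t,S_t$ as in Section 3, using $H_t=H(z_t)$ and $q^+=q_{t+1}$. If $x_t\in\Gamma$, define $u_t$ by $w(x_t)=Au_t$. When $\lambda_1$ is simple, $\theta_t\in[0,\pi/2]$ is the angle between $u_t$ and $\pm v_1(z_t)$.

The **limiting flow** is an absolutely continuous curve $X:[0,T]\to\Gamma$ satisfying, almost everywhere,

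$$\dot X=-\varphi'(\lambda_1(X))\,P(X)\,\nabla^3L(X)[\Sigma]. \tag{2}$$

Here $\Sigma=\Sigma(\tau)\succeq0$ has trace one and is supported on the top eigenspace of $H(X(\tau))$. This is the subgradient flow of $\varphi(\lambda_1)$ on $\Gamma$. When $\lambda_1$ is simple, it is the flow of [ALP22]. As there, we fix $T>0$ such that a solution exists, and we set $t_T=\lfloor T/\eta^2\rfloor$.

### 4.2 Key Assumption on the Starting Point

**Assumption 2.** For constants $R,m_0>0$, we have $\|x_0-X(0)\|\le R\eta$ and at least one of the following.

- **(a)** The nonzero eigenvalues of $H(X(0))$ are distinct.
- **(b)** $E_0\ge m_0$.
- **(c)** $\lambda_1>\lambda_2$ at $X(0)$, $|\langle v_1,q_0\rangle|\ge m_0$, and $f_0\le\lambda_1(z_0)-m_0$.

Case (c) is condition (3) of [ALP22]. Their condition (2) is not needed.

Case (a) asks nothing about the direction of $x_0-X(0)$. By [ALP22, Theorems 4.3 and 4.5], from any $x_{\rm init}$ in the basin of $\Gamma$, the unperturbed algorithms come within $O(\eta)$ of $\Phi(x_{\rm init})$ in $O(1/\eta)$ steps. So under (a) the two phases join with no further hypothesis.

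### 4.3 Results for Normalized GD and GD on $\sqrt L$

In Theorems 1 and 2, Assumptions 1 and 2 hold, $M\ge2$, and $\eta$ is small. The constants $c,C>0$ do not depend on $\eta$, $K$ or $r$.

**Theorem 1 (No eigengap).** Suppose $\lambda_1>\lambda_M$ along $X$. If $\varepsilon\Lambda\le c$, then with probability at least $1-\eta^{10}$,

$$\max_{t\le t_T}\|x_t-X(\eta^2t)\|\le C(\varepsilon\Lambda)^{1/12}.$$

**Theorem 2 (With an eigengap).** Suppose $\lambda_1>\lambda_2$ along $X$. If $\varepsilon\Lambda\le c$, then with probability at least $1-\eta^{10}$,

$$\max_{t\le t_T}\|x_t-X(\eta^2t)\|\le C(\eta+\eta^2\Lambda),\qquad \frac1{t_T}\sum_{t<t_T}\theta_t^2\le C(\varepsilon+\eta^2\Lambda).$$

In case (c), both terms $\eta^2\Lambda$ can be omitted.

The same tracking bounds hold for $\Phi(x_t)$. Theorem 2 has the following consequences.

- For GD on $\sqrt L$, the error is always $O(\eta)$, since $\eta^2\Lambda\le c\eta$. This order is optimal for $x_t$, because steps have length $\Theta(\eta)$.
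- In case (c), Cauchy–Schwarz recovers the average-angle bounds of [ALP22].
- In case (c), Normalized GD keeps error $O(\eta)$ with $O(1)$ kicks of radius $e^{-c/(2\eta^2)}$. In particular it needs no noise for its first $\Omega(\eta^{-2})$ steps.

For $M=1$, error $O(\eta)$ needs neither kicks nor (a)–(c); see Lemma C.2. For $M=2$, all spectral hypotheses can be dropped.

**Corollary.** Suppose Assumption 1 holds with $M=2$, and $\|x_0-X(0)\|\le R\eta$. If $\varepsilon\Lambda\to0$ as $\eta\to0$, then $\max_{t\le t_T}\|x_t-X(\eta^2t)\|\to0$ in probability.

### 4.4 The Noise Cannot Be Removed

**Theorem 3.** There is a $C^\infty$ loss on $\mathbb R^4=\{(z,a,b):z,a\in\mathbb R,\ b\in\mathbb R^2\}$ with the following properties. It satisfies Assumption 1 with $\Gamma$ the $z$-axis and $\lambda_1>\lambda_2$ everywhere. Its limiting flow for Normalized GD is $X(\tau)=(20-\tau/2,0,0)$.

There are an interval $\mathcal I\subset(0.4,0.5)$, constants $b_0,c_0,C_0>0$, and learning rates $\eta_k\to0$ such that, for

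$$\mathcal B_k=\{|z-20|\le\eta_k,\ a/\eta_k\in\mathcal I,\ \|b\|\le b_0\eta_k\},$$

the following hold for all large $k$.

1. Every point of $\mathcal B_k$ satisfies conditions (1)–(3) of [ALP22, Theorem 4.4], with constants independent of $k$.
2. From a fraction $1-O(1/k)$ of $\mathcal B_k$ by volume, noiseless Normalized GD with learning rate $\eta_k$ satisfies
$$\max_{t\le41/\eta_k^2}\|\Phi(x_t)-X(\eta_k^2t)\|\ge c_0 .$$
3. Item 2 persists if arbitrary perturbations of norm at most $e^{-C_0/\eta_k^2}$ are added at every step.

Hence the condition $K+\log(1/r)\le c/\eta^2$ is sharp up to the constant in each of its two terms.

Both curves in item 2 have bounded speed in the time $\eta^2t$. By the pigeonhole principle, along a subsequence, failure also occurs at one fixed time on a fixed fraction of $\mathcal B_k$. This refutes the noiseless version of [ALP22, Theorem 4.4], even for almost all initializations.

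## 5 Proof Overview

**Few irregular steps.** Appendix A shows that the margin erodes by $O(\varepsilon)$ per step on average. Since it is bounded, the total of $\|u_t+u_{t+1}\|^2$ over the run is $O(\varepsilon/\eta^2)$. When $\varepsilon\Lambda$ is small, most windows of length $O(\Lambda)$ therefore look like a 2-cycle.

**Only stable cycles survive a kick.** Appendix B shows that such a window is very unlikely when the matrix (1) is unstable. This keeps the margin positive and keeps $\rho_t$ near $\lambda_1$ most of the time. A volume argument creates the initial margin in case (a).

**Motion on the manifold.** Appendix C compares $z_t$ with (2). Under an eigengap, the part of the drift that is linear in $\theta_t$ telescopes. Only $\theta_t^2$ accumulates, which gives the rate $O(\eta)$.

**The counterexample.** In Appendix D, a long stable stretch makes the lower components exponentially small. They are still negligible when the margin reaches zero. There, a tiny term in the loss is amplified enough to cancel the top component.

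## 6 Conclusion

For general smooth losses, sharpness reduction by Normalized GD requires some randomness, but only $O(1)$ exponentially small kicks. Several questions remain open.

- Our counterexample is not analytic and uses special learning rates. Noiseless tracking may still hold for analytic losses or for most learning rates.
- We do not know whether $\Lambda\le c/\eta$ is necessary for GD on $\sqrt L$.
- We do not know whether $\lambda_1>\lambda_M$ and the alternatives (a)–(c) can be dropped when $M\ge3$.
- The exponent $1/12$ is not optimized.

## A Setup for General Loss Functions

Fix a compact set $\mathcal K\subset\Gamma$. All statements concern times up to which $z_t$ has stayed in $\mathcal K$. Constants may depend on $L,\mathcal K,R$ and, unless stated otherwise, on a margin level $m>0$. They never depend on $\eta,K,r$ or the parameter $\delta$ used below. By constant rank, $A,B,P,H^\dagger$ are Lipschitz on $\mathcal K$.

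**Lemma A.1.** The vectors $p_t$ stay bounded, and

$$z_{t+1}-z_t=\tfrac{\eta^2}2\,\partial^2\Phi(z_t)[Au_t,Au_t]+O(\eta^3),\qquad q_{t+1}=q_t-H_tu_t+O(\eta). \tag{3}$$

Items 1–4 of Lemma 3.1 hold up to additive errors $O(\eta)$, and item 5 holds exactly. For each $m>0$, we have $E_t\ge-2m$ for all $t$ beyond a constant.

*Proof.* Suppose first that $p=p_t$ is bounded. Expanding $\Phi(z+\eta p)=z$ gives $Pp=O(\eta\|p\|^2)$, so $f\asymp\|p\|$. Taylor expansion of $L$ then gives

$$N=\eta f(1+O(\eta f)),\qquad w=Au+O(\eta f).$$

Since $\partial\Phi\,w=0$,

$$\Phi(x-\eta w)-\Phi(x)=\eta^2\int_0^1(1-s)\,\partial^2\Phi(x-s\eta w)[w,w]\,ds. \tag{4}$$

Together with $r\le\eta^3$, this proves (3). The proof of Lemma 3.1 now applies with errors $O(\eta)$.

Item 4 gives $d_t\ge-cE_t-C\eta$ when $E_t\le0$. Hence

$$E_{t+1}\ge E_t+c\max(-E_t,0)-C\eta,$$

where we may take $c\le1$. So for a large constant $R_1$, the set $\{E\ge-R_1\}$ contains the initial point and is invariant. This set is bounded, because $E\le f-f^2/\lambda_1$. This closes the induction. The same inequality gives the last claim. ∎

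Define the **activity** $a_t=\|u_t+u_{t+1}\|^2+\varepsilon$.

**Lemma A.2 (Slow erosion).** If $E_t\ge m/2$ for $s\le t\le s'$, then

$$c\sum_{s\le t<s'}a_t-C\varepsilon(s'-s)-C\eta\ \le\ E_{s'}-E_s\ \le\ C\sum_{s\le t<s'}a_t+C\eta .$$

In particular $\sum_{s\le t<s'} a_t\le C(1+\varepsilon(s'-s))$.

*Proof.* Here $f_t\asymp1$. For GD on $\sqrt L$, sum the relation $E_{t+1}-E_t=d_t+O(\eta)$.

For Normalized GD, put

$$w_t=w(x_t),\qquad F_t=\|\nabla L(x_t)\|/\eta,\qquad \kappa_t=\nabla^3L(x_t)[w_t,w_t,w_t].$$

Apply the trapezoid rule to the derivative of $L$ along the step:

$$\frac{2(L(x_{t+1})-L(x_t))}{\eta^2}=-F_t-F_{t+1}\langle w_t,w_{t+1}\rangle+\frac\eta6\kappa_t+O(\eta^2).$$

A kick contributes only $O(r/\eta)=O(\eta^2)$. Therefore $\tilde E_t=F_t-2L(x_t)/\eta^2-\eta\kappa_t/12$ satisfies

$$\tilde E_{t+1}-\tilde E_t=\tfrac12F_{t+1}\|w_t+w_{t+1}\|^2-\tfrac\eta{12}(\kappa_t+\kappa_{t+1})+O(\eta^2).$$

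A cubic form is odd, so $|\kappa_t+\kappa_{t+1}|\le C(\|w_t+w_{t+1}\|+\eta)$. By Young's inequality and $w_t=u_t+O(\eta)$, the increment lies between $ca_t-C\eta^2$ and $Ca_t$. Finally, $\tilde E_t=E_t+O(\eta)$. ∎

Call $[s,s']$ **$\alpha$-calm** if $E_t\ge m/2$ on it and $\sum_{s\le t<s'}a_t\le\alpha^2$.

**Lemma A.3.** On an $\alpha$-calm interval with $\alpha\le1$, we have $\eta\le\alpha$. For $s\le t<s'$, each of the following is $O(\alpha)$:

$$e_t,\quad \|u_t+u_{t+1}\|,\quad \|z_t-z_s\|,\quad E_t-E_s,\quad \rho_t-\rho_s,\quad f_t+f_{t+1}-\rho_s,\quad f_tf_{t+1}-\rho_sE_s .$$

*Proof.* We have $\eta^2(s'-s)\le\alpha^2$. Given the bound on $\rho_t-\rho_s$, everything follows from Lemmas A.1 and A.2.

Each $\rho_t$ is within $O(\alpha)$ of the spectrum of $H_s$, and $\rho_{t+1}-\rho_t=O(\alpha)$. So $\rho_t$ stays in one component of an $O(\alpha)$-neighborhood of that finite set. Such a component has diameter $O(\alpha)$. ∎

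## B Alignment with the Top Eigenspace

### B.1 Escaping Unstable Cycles

**Lemma B.1.** There are constants $\kappa,C_1>0$ with the following property. Let $\delta\in(0,1]$, let $s$ be a kick time, and put $n=2\lceil C_1\delta^{-1}\log(1/r)\rceil$. The event

$$[s,s+n]\text{ is }\kappa\delta^2\text{-calm},\qquad\|S_s\|\ge1+\delta$$

has probability at most $r^5$.

*Proof.* Condition on all kicks except $\xi_s$. Fix one value of $\xi_s$ realizing the event, if there is one. Let $H,\rho,E,S$ be the corresponding quantities at time $s$. Other values of $\xi_s$ change them by $O(\eta^2)$. Put $\alpha=\kappa\delta^2$ and $\gamma=\delta/(D+1)$.

*Splitting.* Choose $b\in[1,1+\delta-\gamma]$ such that no eigenvalue of $S$ has modulus in $(b,b+\gamma)$. Let $\Pi\ne0$ project onto the eigenvectors on which $|S|\ge b+\gamma$. By (1), their $H$-eigenvalues satisfy $\lambda\neq0$ and $|\lambda-\rho|\ge c\delta$.

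On any orbit in the event, $p_t=f_tB^\dagger u_t+O(\eta)$. Lemma A.3 then gives $(H-\rho I)p_t=O(\alpha)$, and so

$$\|\Pi p_t\|\le C\kappa\delta\qquad(s\le t<s+n). \tag{5}$$

*Linearization.* We have

$$\frac{\nabla L(z+\eta p)}{\eta}=\int_0^1\nabla^2L(z+\sigma\eta p)p\,d\sigma,\qquad \frac{L(z+\eta p)}{\eta^2}=\int_0^1(1-\sigma)\nabla^2L(z+\sigma\eta p)[p,p]\,d\sigma .$$

So where $f\ge m/4$, the direction $w$ is a $C^2$ function of $(z,p,\eta)$. At $\eta=0$ it equals $Hp/\|Bp\|$.

Let $\Delta$ denote the difference between two nearby orbits in the event. They receive the same later kicks. By (4) and the Lipschitz continuity of $\partial^2\Phi$,

$$\Delta z_{t+1}=\Delta z_t+O\big(\eta^2(\|\Delta z_t\|+\|\Delta p_t\|)\big),$$

$$\Delta p_{t+1}=J_t\Delta p_t+O\big((\|\Delta p_t\|+\eta)\|\Delta p_t\|+\|\Delta z_t\|\big).$$

Here

$$J_t=I-\frac{H_t-Au_t(Bu_t)^\top}{f_t}=I-\frac{G_t}{f_t}+O(\alpha),\qquad G_t=H-\rho\,u_tu_t^\top .$$

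Lemma A.3 gives $G_{t+1}=G_t+O(\alpha)$ and $G_t^2-\rho G_t=H^2-\rho H+O(\alpha)$. Hence

$$J_{t+1}J_t=I+\frac{G_t^2-\rho G_t}{\rho E}+O(\alpha)=S+O(\alpha).$$

*Growth.* Let $v$ be a unit eigenvector of $H$ in the range of $\Pi$. Suppose two kicks in the event differ by $\sigma v$. Put $y_j=\|\Pi\Delta p_{s+2j}\|$. We claim that at time $s+2j$,

$$\|(I-\Pi)\Delta p\|\le y_j,\qquad\|\Delta z\|\le\kappa\delta\,y_j. \tag{6}$$

Since $v$ is normal to $\Gamma$, we have $\Delta z_s=O(\eta|\sigma|)$ and $\Delta p_s=(\sigma/\eta)(v+O(\eta))$. So (6) holds for $j=0$, with $y_0\ge|\sigma|/(2\eta)$.

Suppose (6) holds for $j$. By (5), $y_j\le C\kappa\delta$. Thus two steps map $\Delta p$ to $S\Delta p+O(\kappa\delta y_j)$. For small $\kappa$,

$$y_{j+1}\ge(b+\gamma/2)y_j\ge\|(I-\Pi)\Delta p_{s+2j+2}\|.$$

Also $\|\Delta z_{s+2j+2}\|\le(\kappa\delta+C\eta^2)y_j\le\kappa\delta y_{j+1}$, because $\eta\le\kappa\delta^2$. This proves (6).

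Since $y_j$ stays bounded, $|\sigma|\le C(1+\gamma/2)^{-n/2}$. Thus every line parallel to $v$ meets the event in a set of at most this diameter. The probability is at most $C(1+\gamma/2)^{-n/2}/r$, which is at most $r^5$ for large $C_1$. ∎

### B.2 Creating a Margin

**Lemma B.2.** Suppose $M\ge2$ and the nonzero eigenvalues are distinct on a compact set $\mathcal K'\subset\mathcal K$. For every small $m>0$ there is $C_2$ with the following property. If $s$ is a kick time and $n=\lceil C_2\log(1/r)\rceil$, then

$$\Pr\big(z_t\in\mathcal K'\text{ and }|E_t|\le2m\text{ for }s\le t\le s+n+1\big)\le r^5 .$$

*Proof.* The constants $c,C$ in this proof are independent of $m$.

On the event, $d_t\le5m$. By Lemma A.1, $e_t^2\le Cm$, $f_tf_{t+1}\le Cm$ and $f_t+f_{t+1}=\rho_t+O(m)$. So the iterates alternate between two types.

- **Type I:** $f\le Cm$.
- **Type II:** for some $j$, $|f-\lambda_j|+\min_\pm\|u\mp v_j\|\le C\sqrt m$.

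We show that $F(x)=x-\eta w(x)$ expands volume and is boundedly many-to-one on these points.

*Jacobian.* Off $\Gamma$ we have $\nabla N=Bu+O(\eta f)$. Therefore

$$\partial F=I-\frac1fA(I-uu^\top)B+O(\eta). \tag{7}$$

The matrix $A(I-uu^\top)B$ is similar to $H^{1/2}(I-uu^\top)H^{1/2}$, by a similarity with bounded condition number. Its nonzero eigenvalues $\nu_1,\dots,\nu_{M-1}\in[\lambda_M,\lambda_1]$ are those of the compression of $H$ to $u^\perp$.

For type I, $|1-\nu_i/f|\ge c/m$. For type II, the $\nu_i$ are within $O(\sqrt m)$ of the eigenvalues other than $\lambda_j$, so $|1-\nu_i/f|\ge c$. In both cases $\partial F$ has bounded inverse. Moreover $|\det\partial F|\ge c/m$ for type I, and $|\det\partial F|\ge c$ for type II.

*Multiplicity.* All preimages of a point lie in a ball of radius $C\eta$. It suffices to show that distinct preimages $x,\hat x\notin\Gamma$ of the same type are at least $c\eta$ apart.

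For type II, this holds because $\partial F$ has bounded inverse and is $C/\eta$-Lipschitz nearby.

For type I, put $\ell=N/\eta\le Cm$ and note that $\Delta x=\eta\Delta w$. From $\nabla L=\eta\ell w$ we get $\Delta(\ell w)=H\Delta w+O(\eta\|\Delta w\|)$. From $\partial\Phi\,w=0$ we get $P\Delta w=O(\eta\|\Delta w\|)$. Together,

$$\Delta w=(\Delta\ell)H^\dagger w+O(m\|\Delta w\|),\qquad\text{so}\qquad\|\Delta w\|\le C|\Delta\ell|. \tag{8}$$

Let $Q=I$ for Normalized GD and $Q=2H(\Phi(x))^\dagger$ for GD on $\sqrt L$. The function $\Psi=\langle w,Qw\rangle$ is Lipschitz in $x$. In the first case it is constant. In the second,

$$\Psi-1=\frac{\langle\nabla L,H^\dagger\nabla L\rangle-2L}{2L}.$$

At distance $h$ from $\Gamma$, the numerator is $O(h^3)$ with gradient $O(h^2)$, while $L\asymp h^2$ and $\nabla L=O(h)$. So $\Psi$ has bounded gradient off $\Gamma$ and extends continuously by $1$.

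It follows that $\langle Qw,\Delta w\rangle=O((\eta+\|\Delta w\|)\|\Delta w\|)$. Substitute (8) and use $\langle Qw,H^\dagger w\rangle\ge c$:

$$\|\Delta w\|\le C|\Delta\ell|\le C(m+\|\Delta w\|)\|\Delta w\|.$$

For small $m$ this forces $\|\Delta w\|\ge c$, as required.

*Volume.* Condition on the other kicks. The points $x_s$ in the event whose orbit meets $\Gamma$ by time $s+n$ form a null set, because the Jacobians before the first visit are nonzero.

On the rest of the event, the map $x_s\mapsto x_{s+n}$ is at most $C^n$-to-one. It has bounded image and Jacobian at least $c^nm^{-(n-1)/2}$. By the area formula, for small $m$ this set has volume $O(2^{-n})$. Its probability is $O(2^{-n}r^{-D})$, which is at most $r^5$ for large $C_2$. ∎

**Lemma B.3.** Suppose Assumption 2 holds, $M\ge2$, $\mathcal K$ is a neighborhood of $X(0)$ in $\Gamma$, and $m$ and $\varepsilon\Lambda$ are small enough. With probability at least $1-r^5$, there is $t_0\le C\Lambda$ with $E_{t_0}\ge2m$. In case (c), we may take $t_0=O(1)$ and $\theta_{t_0}\le\pi/4$.

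*Proof.* Case (b) is immediate.

In case (a), wait until $E_t\ge-2m$ by Lemma A.1, and apply Lemma B.2 at the next kick. During this time $z_t$ moves by $O(\eta^2\Lambda)$, so the eigenvalues remain distinct.

In case (c), we use [ALP22, Theorem 3.1]. It states the following for the quadratic iteration with $\lambda_1>\lambda_2$. If $\langle v_1,q_t\rangle\ne0$ for all $t$, then the even and odd iterates converge to $\pm\gamma\lambda_1v_1$ and $\pm(\gamma-1)\lambda_1v_1$, for some $\gamma\in(0,1)$.

The conditions $\langle v_1,q\rangle\ne0$ and $\|q\|<\lambda_1$ are jointly invariant. So the theorem applies, with $H=H(X(0))$, to every point of the compact set

$$\{q\in\operatorname{range}H:\ |\langle v_1,q\rangle|\ge m_0/2,\ \|q\|\le\lambda_1-m_0/2\}.$$

Each such orbit reaches $E>0$ and $\theta<\pi/8$ in finitely many steps, without meeting $0$. These are open conditions. Compactness gives a uniform bound on the time and a uniform positive margin. Over boundedly many steps, (3) changes the orbit by $O(\eta)$. ∎

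### B.3 Keeping the Margin

**Proposition B.4.** Suppose $\lambda_1>\lambda_M$ on $\mathcal K$, and $m$ and $\varepsilon\Lambda$ are small enough. Fix $\delta\in(0,1]$. Outside an event of probability $O(\eta^{13})$, the following hold whenever $E_{t_0}\ge2m$ and $z_t\in\mathcal K$ for $t_0\le t\le t_1\le t_T$.

1. $E_t\ge m$ on $[t_0,t_1]$.
2. The number of $t\in[t_0,t_1]$ with $\lambda_1(z_t)-\rho_t\ge\delta$ is at most $C\Lambda\delta^{-5}(1+\varepsilon(t_1-t_0))$.

*Proof.* Exclude the events of Lemma B.1 at all kick times up to $t_T$, for the parameters $1$ and $\delta'=c_1\delta$. The small constant $c_1$ is chosen below. The excluded probability is $O(\eta^{-2}r^5)=O(\eta^{13})$.

*Item 1.* Some nonzero eigenvalue is at distance at least $(\lambda_1-\lambda_M)/2$ from $\rho$. So for small $m$, (1) shows that $0<E\le2m$ implies $\|S\|\ge2$.

Suppose $t$ is the first time with $E_t<m$, and let $s<t$ be the last time with $E_s\ge2m$. Lemma A.2 gives $\varepsilon(t-s)\ge c$ and $\sum_{s\le j<t}a_j\le C\varepsilon(t-s)$.

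Put $W=K+n+1=O(\Lambda)$, with $n$ from Lemma B.1 for parameter $1$. If $\varepsilon\Lambda$ is small, $(s,t]$ contains at least $(t-s)/(2W)$ disjoint windows of $W$ steps. One of them has activity at most $C\varepsilon W\le\kappa^2$. It contains a kick followed by $n$ steps, and $\|S\|\ge2$ at that kick. This event was excluded.

*Item 2.* By (1), if $\lambda_1(z_s)-\rho_s\ge\delta/2$, then $\|S_s\|\ge1+\delta'$ for small $c_1$. Now put $W=K+n=O(\Lambda/\delta)$, with $n$ for parameter $\delta'$.

Suppose $t+W\le t_1$, $\lambda_1(z_t)-\rho_t\ge\delta$, and $[t,t+W]$ is $\kappa\delta'^2$-calm. By Lemma A.3, $\lambda_1(z_s)-\rho_s\ge\delta/2$ at the next kick time $s$, if $c_1$ is small. This too was excluded.

So every counted $t$, except the last $W$, satisfies $\sum_{j=t}^{t+W-1}a_j>\kappa^2\delta'^4$. Each $a_j$ occurs in at most $W$ of these sums. Lemma A.2 gives the bound. ∎

## C Tracking the Limiting Flow

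Let $\mathcal K$ consist of the points of $\Gamma$ within $2\varrho$ of $X([0,T])$. Choose $\varrho$ so small that $\mathcal K$ is compact and the spectral hypothesis in force holds on it. Let $t_*$ be the first time with $\|z_t-X(\eta^2t)\|>\varrho$, or $t_T$ if that is earlier. All times below are at most $t_*$.

For a trace-one matrix $\Sigma\succeq0$ on the normal space at $z$, put

$$V(z,\Sigma)=\varphi'(\langle H(z),\Sigma\rangle)\,P(z)\nabla^3L(z)[\Sigma].$$

The $s^2$ coefficient of the identity $\partial\Phi(z+su)\nabla L(z+su)=0$ gives

$$\partial^2\Phi(z)[u,Hu]=-\tfrac12P\,\nabla^3L(z)[u,u].$$

For a unit normal vector $u$, it follows for both algorithms that

$$\tfrac12\partial^2\Phi(z)[Au,Au]=-V(z,uu^\top)+O(\|Hu-\rho u\|). \tag{9}$$

### C.1 Without an Eigengap

**Lemma C.1.** $\displaystyle\|z_t-X(\eta^2t)\|^2\le C\eta^2+C\eta^2\sum_{j<t}(\lambda_1(z_j)-\rho_j)$.

*Proof.* Put $h=\varphi(\lambda_1)$. The function $y\mapsto\varphi(\langle\nabla^2L(y),\Sigma\rangle)$ is $C^2$ near $z$ and is at most $h$ on $\Gamma$. Also $y-z=P(z)(y-z)+O(\|y-z\|^2)$ for $y,z\in\mathcal K$. Hence

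$$h(y)\ge\varphi(\langle H(z),\Sigma\rangle)+\langle V(z,\Sigma),y-z\rangle-C\|y-z\|^2 . \tag{10}$$

Let $Z$ interpolate linearly between the values $Z(\eta^2j)=z_j$. On the $j$-th interval, (3) and (9) give $\dot Z=-V(z_j,u_ju_j^\top)+O(e_j+\eta)$.

Apply (10) at $(z_j,u_ju_j^\top)$ with $y=X$, and at $(X,\Sigma)$ with $y=z_j$. Adding the two inequalities gives

$$\tfrac{d}{d\tau}\|Z-X\|^2\le C\|Z-X\|^2+2\big(h(z_j)-\varphi(\rho_j)\big)+C(e_j^2+\eta^2).$$

Both $h(z_j)-\varphi(\rho_j)$ and $e_j^2\le\rho_j(\lambda_1-\rho_j)$ are $O(\lambda_1(z_j)-\rho_j)$. Grönwall's inequality finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma B.3 and Proposition B.4. The sum in Lemma C.1 satisfies

$$\eta^2\sum_j(\lambda_1(z_j)-\rho_j)\le C\big(\eta^2t_0+\delta+\varepsilon\Lambda\delta^{-5}\big).$$

Take $\delta=(\varepsilon\Lambda)^{1/6}$. The error up to $t_*$ is then at most $C(\varepsilon\Lambda)^{1/12}$. For small $c$ this is less than $\varrho$, so $t_*=t_T$. Finally, $x_t=z_t+O(\eta)$. ∎

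**Proof of the Corollary.** Fix $\delta>0$. Divide time into $O_\delta(1)$ blocks, on each of which $(\lambda_1-\lambda_2)(z_t)$ varies by at most $\delta$.

If a block starts with gap below $2\delta$, then $\lambda_1-\rho_t\le3\delta$ throughout it. Otherwise, apply Lemma B.2 and then Proposition B.4 on $\{z\in\mathcal K:\lambda_1-\lambda_2\ge\delta\}$. With probability tending to one, only $o(\eta^{-2})$ steps of the block have $\lambda_1-\rho_t\ge\delta$.

Lemma C.1 bounds the squared error by $C\delta+o(1)$, with $C$ independent of $\delta$. Let $\delta\to0$. ∎

### C.2 With an Eigengap

**Lemma C.2.** Suppose $\lambda_1>\lambda_2$ on $\mathcal K$ and $E_t\ge m$ for $t\ge t_1$. Then

$$\|z_t-X(\eta^2t)\|\le C\Big(\eta+\eta^2t_1+\eta^2\sum_{t_1\le j<t}\theta_j^2\Big).$$

If $M=1$, the error is $O(\eta)$ without any hypothesis on $E_t$.

*Proof.* Write $v=v_1$ and $\omega=\langle v,u\rangle(u-\langle v,u\rangle v)$. By (9),

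$$\tfrac12\partial^2\Phi[Au,Au]=-V(z,vv^\top)+\partial^2\Phi[Av,A\omega]+O(\theta^2).$$

We show that the middle term telescopes. In the quadratic iteration with $E\ge m$, we have $f^+=\lambda_1-f+O(\theta^2)$ and

$$(f^+)^2\omega^+=(f-\lambda_1)(f-H)\omega,\qquad f^+\omega^+=(H-f)\omega+O(\theta^2).$$

Consequently $k=\big(2f^2-(\lambda_1+H)f\big)\omega$ satisfies

$$k^+-k=H(\lambda_1-H)\omega+O(\theta^2).$$

Define

$$\Xi(z,q)=\partial^2\Phi(z)\big[Av,\ A\,(H(\lambda_1-H))^\dagger k\big].$$

This does not depend on the sign of $v$. It is bounded and Lipschitz in the region considered. By (3), for $t\ge t_1$ the corrected sequence $\tilde z_t=z_t-\eta^2\Xi(z_t,q_t)$ satisfies

$$\tilde z_{t+1}-\tilde z_t=-\eta^2V(z_t,v_1v_1^\top)+O(\eta^3+\eta^2\theta_t^2).$$

The vector field $V(z,v_1v_1^\top)$ is Lipschitz, and the error at time $t_1$ is $O(\eta+\eta^2t_1)$. The discrete Grönwall inequality proves the claim.

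If $M=1$, then $\theta=0$ and $\omega=0$, so no correction is needed. ∎

**Lemma C.3.** Suppose $\lambda_1>\lambda_2$ on $\mathcal K$, $E_t\ge m$ for $t\ge t_1$, and $\theta_{t_1}\le\pi/4$. Then $\theta_t^2\le Ca_t$ for $t_1\le t<t_*$.

*Proof.* Call $t$ *aligned* if $\theta_t\le\pi/4$. Put $Q_t=|\langle v_1(z_t),q_t\rangle|$ and $b_t=\lambda_1(z_t)/f_t-1$. By item 5 of Lemma 3.1, $b_t\asymp1$. By Lemma A.1,

$$Q_{t+1}=b_tQ_t+O(\eta),\qquad b_tb_{t+1}=1+\frac{\lambda_1(\lambda_1-\rho_t-d_t)}{f_tf_{t+1}}+O(\eta).$$

If $t$ is not aligned, then $\lambda_1-\rho_t\ge(\lambda_1-\lambda_2)/2$. Hence $\log(b_tb_{t+1})\ge2c_2-Ca_t$ for a constant $c_2>0$.

By Lemma A.2, any $1/\eta$ consecutive steps have bounded total activity. So if $s$ is aligned and $s+1,\dots,s+j-1$ are not, with $j\le1/\eta$, then

$$b_s\cdots b_{s+j-1}\ge c_3e^{c_2j}.$$

Here $Q_s\ge m/\sqrt2$, and always $Q_t\le\lambda_1$. Choose a constant $n_0$ with $c_3e^{c_2n_0}m/2>\max_{\mathcal K}\lambda_1$. Over $n_0$ steps the errors total $O(\eta)$. Thus an aligned time recurs within $n_0$ steps, and $Q_t\ge c_3m/2$ until it does.

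Therefore $\cos\theta_t\ge c$ for all $t\ge t_1$. Finally,

$$(\lambda_1-\lambda_2)^2\cos^2\theta_t\sin^2\theta_t\le e_t^2\le Ca_t .$$

The first inequality holds because $e_t^2$ is the variance of the eigenvalues under the weights $\langle v_i,u_t\rangle^2$. ∎

**Proof of Theorem 2.** Take $t_0$ from Lemma B.3. Apply Proposition B.4 with $\delta=\min\{1,\frac12\min_{\mathcal K}(\lambda_1-\lambda_2)\}$.

Among the first $n$ steps after $t_0$, at most $C\Lambda(1+\varepsilon n)$ are not aligned. For small $\varepsilon\Lambda$, there is therefore an aligned time $t_1=O(\Lambda)$ with $t_1\ge t_0$. In case (c), take $t_1=t_0=O(1)$.

Lemmas C.3 and A.2 give

$$\sum_{t_1\le t<t_*}\theta_t^2\le C\varepsilon/\eta^2.$$

By Lemma C.2, the error is $O(\eta+\eta^2t_1)$, so $t_*=t_T$ for small $c$. Both claims follow. ∎

## D Proof of Theorem 3

In this appendix $z$ denotes the first coordinate. Choose a smooth $g:\mathbb R\to[1/5,1/3]$ that is locally constant for $|z|\ge1$ and equals $e^{-2z}/4$ for $|z|\le1/10$. Put $G=g\cdot\mathrm{diag}(2,1)$ and

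$$L(z,a,b)=e^{2z}\Big(\tfrac12a^2+\tfrac12\langle b,Gb\rangle+\langle b,\psi(z,a)\rangle\Big),\qquad \psi=\sum_{k\ge10}\psi_k .$$

Below we construct compactly supported $\psi_k$, vanishing for $a\le0$, with $\|\psi_k\|_{C^{\lfloor k/2\rfloor}}\le2^{-k}$. Then $\psi$ is $C^\infty$ and flat at $a=0$, with

$$|\psi|\le2^{-9}|a|,\qquad |\psi|+|\partial_z\psi|\le a^2,\qquad|\partial_a\psi|\le|a|. \tag{11}$$

So $L>0$ off the $z$-axis. On the axis, the nonzero eigenvalues are $e^{2z}(1,2g,g)$. Assumption 1 and the eigengap hold, and $\dot X=(-1/2,0,0)$. For $|z|\le1/10$, the two lower eigenvalues are the constants $1/2$ and $1/4$.

Put $y=a/\eta$ and $\beta=b/\eta$. Away from the support of $\psi$, one step of Normalized GD is

$$z^+=z-\eta^2\mu/n,\qquad y^+=(1-1/n)y,\qquad\beta^+=(I-G/n)\beta, \tag{12}$$

where $\mu=y^2+\langle\beta,(G+G'/2)\beta\rangle$ and $n^2=y^2+\|G\beta\|^2+\eta^2\mu^2$.

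The plane $\beta=0$ is invariant under (12). On it, for $0<y\le0.6$, two steps give

$$y\mapsto\mathcal T(y)=y-\eta^2(\tfrac12-y)+O(\eta^4),\qquad z\mapsto z-\eta^2+O(\eta^4), \tag{13}$$

with $\mathcal T'=1+O(\eta^2)$. Thus $(\frac12-y)e^z$ is conserved up to $O(\eta^2)$ over $O(\eta^{-2})$ steps.

Take $\mathcal I=\{(1-e^{\zeta-20})/2:|\zeta|\le1/100\}$. For small $b_0$, item 1 holds: the top component of $q_0$ is near $\lambda_1/2$, and the others are $O(b_0)$.

### D.1 Constructing the Trap

Fix $k$. Consider a point with $\beta=0$, $|z|\le1/20$, and $Y:=2y/\eta^2=k+\nu$, where $\nu\in[1/k,1-1/k]$. We choose $\psi$ at this point so that its orbit reaches $a=0$ exactly after $k+1$ double steps, with $b\ne0$. The later points of this orbit segment will lie outside the support of $\psi$.

At the start of the $j$-th double step, let $\vartheta_j=\partial_bL/\partial_aL\in\mathbb R^2$. Thus $\vartheta_0=\psi/a$, and $\vartheta_j=G\beta_j/y_j$ for $j\ge1$. Suppose $\vartheta_j=O(\eta)$ and $Y_j\asymp1$.

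The first step of the pair gives $y^+=y-1+\frac12\|\vartheta_j\|^2+O(\eta^4)$ and $\beta^+=-(I+O(\eta^2))\vartheta_j$. The second then gives

$$Y_{j+1}=Y_j-1+\frac{\|\vartheta_j\|^2-\|G\vartheta_j\|^2}{\eta^2}+O(\eta^2),\qquad \beta_{j+1}=-(I-G+O(\eta^2))\vartheta_j .$$

Write $\vartheta_j=\eta^{1+2(k-j)}\Theta_j$ for $0\le j\le k$. By (12), the maps on $(z_j,Y_j,\Theta_j)$ extend smoothly to $\eta=0$. At $\eta=0$, the coordinate $z$ is constant, and

$$Y_{j+1}=Y_j-1,\qquad\Theta_{j+1}=-\frac{2G(I-G)}{Y_{j+1}}\Theta_j\qquad(j<k),$$

$$Y_{k+1}=\nu-1+\|\Theta_k\|^2-\|G\Theta_k\|^2 .$$

Let $\Theta^*(z,\nu)$ be the value of $\Theta_0$ that gives $\Theta_k=(1,1)$ at $\eta=0$. Take $\Theta_0=h\,\Theta^*$. At $\eta=0$, the equation $Y_{k+1}=0$ reads

$$h^2(2-\operatorname{tr}G^2)=1-\nu.$$

It has a simple positive root. The implicit function theorem gives a smooth solution $h(z,\nu,\eta)$ for small $\eta$.

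Choose a smooth cutoff $\chi$ supported in $\{|z|<1/20,\ 1/k<\nu<1-1/k\}$. Let it equal $1$ on $\{|z|\le1/50,\ 2/k\le\nu\le1-2/k\}$. Define

$$\psi_k(z,a)=\eta_k^{2k+1}\,a\,\chi(z,\nu)\,h(z,\nu,\eta_k)\,\Theta^*(z,\nu),\qquad\nu=2a/\eta_k^3-k .$$

Its $C^j$ norm is $O_k(\eta_k^{2k+4-3j})$. So the required norm bound holds once $\eta_k$ is small.

Choose the $\eta_k$ successively, decreasing so fast that $\psi_j=0$ on $\eta_k^3/(2k)\le a\le2\eta_k$ for all $j\ne k$. Also make them small enough for the estimates below at the given $k$.

From every point where $\chi=1$ and $\beta=0$, after $2k+2$ steps we have

$$y=0,\qquad\beta=-\eta h\big((I-G)(1,1)^\top+o(1)\big). \tag{14}$$

### D.2 Most Orbits Reach the Trap

Let $\eta=\eta_k$ and start in $\mathcal B_k$. Let $\sigma$ be the first even time with $Y\le k+1$. Before $\sigma$, the orbit avoids the support of $\psi$.

*Contraction.* For $y\in[0.4,0.6]$ and small $\beta$, the double step is smooth, and its $y$ and $z$ components are even in $\beta$. It multiplies the $i$-th component of $\beta$ by

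$$1-\frac{G_{ii}(1-G_{ii})}{y(1-y)}+O(\|\beta\|^2+\eta^2).$$

The leading term has modulus at most $0.36$. So $\|\beta\|\le b_02^{-j}$ after $j$ double steps, and the deviations from (13) sum to $O(b_0^2)$. For small $b_0$, the conservation law shows that $y\ge0.4$ persists for at least $18/\eta^2$ double steps.

*Delay.* Once $y<0.4$, each double step lowers $y$ by at least $\eta^2/11$, provided $\beta$ is exponentially small. By (12), it multiplies $\|\beta\|$ by at most $1/y$. The total amplification before time $\sigma$ is therefore at most

$$\exp\Big(11\eta^{-2}\int_0^1\log(1/y)\,dy\Big)=e^{11/\eta^2}.$$

Since $18\log2>12$, induction shows that $\|\beta\|\le e^{-1/\eta^2}$ at all even times in this stretch. At time $\sigma$, we have $|z|\le1/50$ by the conservation law, and $\eta^2\sigma\le40.1$.

*Arrival phase.* Fix $z_0$ and $\beta_0$. Let $\dot y,\dot z,\dot\beta$ denote derivatives with respect to $y_0$. During the first $\lceil1/\eta\rceil$ double steps, differentiating (12) gives

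$$\dot y^{++}=(1+O(\eta^2+\|\beta\|^2))\dot y+O(\|\beta\|\|\dot\beta\|+\|\beta\|^2|\dot z|),$$

$$\|\dot\beta^{++}\|\le\tfrac12\|\dot\beta\|+C\|\beta\|(|\dot y|+|\dot z|),\qquad \dot z^{++}=\dot z+O\big(\eta^2(|\dot y|+|\dot z|+\|\dot\beta\|)\big).$$

By induction, $\|\dot\beta\|\le Cb_0\,j2^{-j}$ after $j$ double steps, and $\dot y=1+O(b_0^2+\eta)$. So for a uniformly chosen starting point, $y$ has bounded density at the end of this stretch.

From then until $\sigma$, the coordinate $y$ follows $\mathcal T$ up to an exponentially small error. The relevant iterates of $\mathcal T$ are uniformly bi-Lipschitz. For each of the $O(\eta^{-2})$ iterates, the probability that $Y$ lands within $3/k$ of $k$ or $k+1$ is $O(\eta^2/k)$.

Hence, with probability $1-O(1/k)$, we have $Y_\sigma-k\in[2/k,1-2/k]$. We consider only these orbits.

### D.3 The Orbit Stalls

Compare the orbit at time $\sigma$ with the point obtained by setting $\beta=0$. Over the next $2k+2$ steps, their distance grows by at most $\eta^{-O(k)}$. So at time $\sigma'=\sigma+2k+2$, (14) holds up to an error $e^{-1/(2\eta^2)}$.

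At that time, $u_{\sigma'}$ is within $o(1)$ of the direction $\pm(0,0,G(I-G)(1,1)^\top)$. Both of its lower components are bounded away from zero, and their eigenvalues are $1/2$ and $1/4$. Thus $e_{\sigma'}\ge c$, with $c$ independent of $k$.

Since $E_{\sigma'}=O(\eta)$, Lemma A.1 gives $E_{\sigma'+1}\ge2m$ for a constant $m>0$. By Lemma A.2, for a further $c/\eta^2$ steps we have $E_t\ge m$, and hence $\|\nabla L(x_t)\|\ge c\eta$. For small $c$, the orbit also stays in $|z|\le1/10$.

By (11), $|\partial_aL|\le C|a|$ and $|\partial_zL|\le Ca^2$ in this region. The step at time $\sigma'$ multiplies $|a|$ by at most $\eta^{-3}$, and each later step multiplies it by at most a constant. So for some constant $c'\in(0,1/2)$, the coordinate $a$ stays exponentially small for $c'/\eta^2$ steps.

During these steps $z$ moves by $o(1)$, while $X$ moves by $c'/2$. At one of the two endpoints, the distance between them is at least $c'/4-o(1)$. Since $\Phi(x_t)=x_t+O(\eta)$, item 2 follows with $c_0=c'/5$.

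### D.4 Exponentially Small Perturbations

By (7), the update map is $C/f_t$-Lipschitz on a ball of radius $c\eta f_t$ around $x_t$. Along the orbit above, until the end of the stall, we have $f_t\ge\eta^3$ and

$$\sum_t\log(C/f_t)\le C'/\eta^2 .$$

The sum is bounded by the integral in D.2, together with $O(k\log(1/\eta))$ for the trap and $O(1)$ for each other step.

Take $C_0=C'+1$. By induction, perturbations of norm at most $e^{-C_0/\eta^2}$ move the orbit by at most $41\eta^{-2}e^{-1/\eta^2}$. This keeps it inside all of these balls and proves item 3. ∎
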